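# Adam Adapts to Unknown Gaps in Softmax Policy Gradient for Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient is usually analyzed with stochastic gradient descent (SGD), although it is usually run with Adam. Even for multi-armed bandits, the known logarithmic regret bounds for SGD require a learning rate tuned to the unknown suboptimality gaps. We show that Adam removes this requirement. With $K$ arms, binary rewards, and hyperparameters that depend only on $K$ and the horizon $T$, single-sample REINFORCE with Adam has regret $\mathrm{poly}(K,\log T)\cdot\min\{1/\Delta,\sqrt T\}$, where $\Delta$ is the smallest positive gap. This is optimal up to the factor $\mathrm{poly}(K,\log T)$. The algorithm uses no projection, regularization, or forced exploration, and the result includes AdaGrad.

The analysis is based on *gradient heterogeneity*. The gradient coordinates of different arms have very different scales, and coordinate-wise normalization lets each arm be eliminated after a number of pulls determined by its own gap. Two lower bounds complement the result. No nonincreasing learning-rate schedule bounded by one gives SGD such a guarantee, and the guarantee can fail for Adam when its second-moment estimate has a memory much shorter than $T$.

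## 1 Introduction

Policy gradient methods such as REINFORCE (Williams, 1992) are a standard tool in reinforcement learning and in the post-training of language models. Their simplest instance is the gradient bandit algorithm (Sutton & Barto, 2018), which trains a softmax policy over $K$ arms with one sample per step. With SGD, this algorithm converges to the optimal arm for every constant learning rate (Mei et al., 2023; 2024).

Its regret, however, depends sharply on the learning rate. For two arms, Baudry et al. (2025) found a threshold proportional to the gap $\Delta$: the regret is logarithmic below it and can be polynomial above it. For $K$ arms, the best bound we know requires a learning rate of order $\Delta^2/\log T$ and gives regret proportional to $1/\Delta^2$ (Lattimore, 2026b). In a diffusion model, a learning rate of order $\Delta^2$ can be necessary (Lattimore, 2026a). Classical bandit algorithms have regret proportional to $1/\Delta$ and do not need to know $\Delta$. This leaves open whether softmax policy gradient, with a standard optimizer, can do the same.

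In this study, we answer this question affirmatively. We start from the view of Tomihari & Sato (2026), who attribute the advantage of Adam in Transformer fine-tuning to its insensitivity to *gradient heterogeneity*, the disparity of gradient scales across parameter blocks. A bandit learner creates this heterogeneity itself. The gradient coordinate of an arm with probability $\pi_a$ has second moment $\pi_a(1-\pi_a)$, and low regret requires some of these probabilities to be close to $1/T$ while others remain large. SGD applies one learning rate to all of them, whereas Adam normalizes each coordinate by its own scale.

**Table 1: Guarantees for softmax policy gradient in stochastic bandits.**

| Paper | Optimizer | Arms | Tuned without gaps | Regret |
|---|---|---|---|---|
| Mei et al. (2024) | SGD | $K$ | ✓ | asymptotic convergence |
| Baudry et al. (2025) | SGD | $2$ | – | $O(\log T/\Delta)$ |
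| Lattimore (2026b) | SGD | $K$ | – | $O(K\log K\log^2T/\Delta^2)$ |
| **This work** | Adam, AdaGrad | $K$ | ✓ | $K^{O(1)}\log^5T/\Delta$ |

Table 1 places the result among earlier guarantees. We make three contributions.

- We prove that Adam with long memory has regret $K^{O(1)}\log^5T\sum_a1/\Delta_a$ and $K^{O(1)}\sqrt{T}\log^{5/2}T$ under a single choice of hyperparameters, together with a last-iterate bound (Theorem 4.3).
- We prove that SGD with any nonincreasing schedule bounded by one loses a polynomial factor in $T$ on some two-armed instance (Theorem 4.4).
- We show that the memory condition is needed: a second-moment parameter $\beta_2$ can cause regret $\Omega((1-\beta_2)T/\log T)$ (Theorem 4.5).

## 2 Related work

**Policy gradient for bandits.** The closest works are Baudry et al. (2025) and Lattimore (2026a; 2026b). Lattimore identified the main obstacle for more than two arms. While poor arms are being eliminated, the dynamics amplify small random differences between the good arms and may select the wrong one. His upper bounds keep the optimal arm nearly the most probable arm by making the noise small relative to the gap. We maintain the same invariant, but we obtain it by showing that under Adam the total amplification is polynomial in $K$, whatever the gaps and the horizon.

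**Arm-dependent learning rates.** Cesa-Bianchi et al. (2017) showed that Boltzmann exploration is suboptimal under monotone scalar learning rates. They repaired it by perturbing each empirical mean at a scale inversely proportional to the square root of that arm's number of pulls. Our elimination estimate (Lemma A.3) has the same form. Here the scaling comes from a general-purpose optimizer that stores no empirical means.

**Adam and heterogeneous gradients.** Kunstner et al. (2024) related the advantage of Adam to class imbalance. Tomihari & Sato (2026) compared gradient-based and sign-based updates through stationarity bounds under gradient and Hessian heterogeneity. They also observed that sample-wise sign updates make the biases of a softmax head drift. The importance of long memory goes back to Reddi et al. (2018), and Défossez et al. (2022) showed that Adam with $\beta_2=1-1/T$ behaves like AdaGrad. Normalization is also known to bias stochastic policy gradient (Mei et al., 2021) and the logits of rare tokens (Kar, 2026). These works do not bound bandit regret, for which stationarity is insufficient because the gradient vanishes near every deterministic policy.

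## 3 Preliminaries

### 3.1 Notation and setup

**Bandit.** There are $K\ge2$ arms and $T\ge3$ rounds. Arm $a$ has mean reward $r_a$. For the analysis, we label the arms so that arm $1$ is optimal and write $\Delta_a=r_1-r_a$. Ties are allowed.

**Policy and regret.** The logits start at $\theta_1=0\in\mathbb R^K$. In round $t$, the learner draws $I_t$ from $\pi_t=\mathrm{softmax}(\theta_t)$ and observes a fresh reward $X_t$ from that arm. We define

$$R_t=\sum_a\pi_{t,a}\Delta_a,\qquad N_{t,a}=\sum_{s\le t}\pi_{s,a},\qquad \mathrm{Reg}_T=\sum_{t\le T}R_t=\sum_a\Delta_aN_{T,a}.$$

Thus $\mathbb E[\mathrm{Reg}_T]$ is the usual expected regret. We write $\mathbb E_t$ for the expectation given the first $t-1$ rounds, and $y^+=\max\{y,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.2 Optimization algorithms

Both optimizers ascend the REINFORCE gradient

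$$g_{t,a}=X_t\,(\mathbf 1\{I_t=a\}-\pi_{t,a}).$$

**SGD.** The update is $\theta_{t+1}=\theta_t+\eta_tg_t$.

**Adam.** We use Adam (Kingma & Ba, 2015) with bias correction and learning rate $\eta/\sqrt t$. Coordinate-wise,

$$\theta_{t+1}=\theta_t+\frac{\eta}{\sqrt t}\,\frac{\widehat m_t}{\sqrt{\widehat v_t+\epsilon}},\qquad
\widehat m_t=\frac{\sum_{s\le t}\beta_1^{t-s}g_s}{\sum_{s\le t}\beta_1^{t-s}},\qquad
\widehat v_t=\frac{\sum_{s\le t}\beta_2^{t-s}g_s^2}{\sum_{s\le t}\beta_2^{t-s}}.$$

For $\beta_1=\epsilon=0$, the choice $\beta_2=1$ gives AdaGrad (Duchi et al., 2011), and $\beta_2=0$ gives SignSGD.

## 4 Main results

We state the reward model in Section 4.1 and describe the resulting heterogeneity in Section 4.2. Section 4.3 gives the regret bound. Sections 4.4 and 4.5 examine what happens without normalization and without long memory.

### 4.1 Setting and assumptions

**Assumption 4.1 (Binary rewards).** Every reward belongs to $\{-1,+1\}$.

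A reward $Z\in[-1,1]$ can be replaced by a random sign that equals $+1$ with probability $(1+Z)/2$, as in Agrawal & Goyal (2012). This preserves the means, so after rounding our upper bound applies to all rewards in $[-1,1]$.

### 4.2 Gradient heterogeneity

Let $q_{t,a}=\pi_{t,a}(1-\pi_{t,a})$. Under Assumption 4.1,

$$\mathbb E_t[g_{t,a}]=\pi_{t,a}(R_t-\Delta_a),\qquad \mathbb E_t[g_{t,a}^2]=q_{t,a},\qquad \mathbb E_t|g_{t,a}|=2q_{t,a}.\tag{1}$$

A nearly optimal arm keeps a large $q_{t,a}$ for a long time, so it needs a small learning rate to control its noise. A poor arm has a small $q_{t,a}$, so it needs a large learning rate to keep falling. Adam gives arm $a$ a learning rate of roughly $\eta/(\sum_{s\le t}q_{s,a})^{1/2}$, which meets both needs. For this to hold, $\widehat v_t$ must remember the rare pulls of poor arms.

**Assumption 4.2 (Long memory).** The hyperparameters satisfy $0\le\beta_1<1$, $\ 1-1/T\le\beta_2\le1$, and $0\le\epsilon\le1/T$.

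### 4.3 Regret bound

**Theorem 4.3 (Adam).** There is an absolute constant $C_0$ with the following property. Suppose that Assumptions 4.1 and 4.2 hold. Let $\delta\in(0,1)$, $L=\log(KT/\delta)$, and

$$0<\eta\le(1-\beta_1)\,K^{-C_0}L^{-3/2}.$$

Then, with probability at least $1-\delta$, every arm with $\Delta_a>0$ satisfies

$$N_{T,a}\le\frac{5\log^2T}{\eta^2\Delta_a^2},\qquad \pi_{t,a}\le\frac{10K\log^2T}{\eta^2\Delta_a^2\,t}\quad\text{for all }t\le T,$$

and

$$\mathrm{Reg}_T\le\min\Big\{\frac{5\log^2T}{\eta^2}\sum_{a:\Delta_a>0}\frac1{\Delta_a},\ \ \frac{\log T}{\eta}\sqrt{5KT}\Big\}.$$

The proof is in Appendices A.1–A.3.

**The hyperparameters do not depend on the gaps.** Fix $\beta_1$, set $\delta=1/T$, and take the largest permitted $\eta$. On every instance,

$$\mathbb E[\mathrm{Reg}_T]\le K^{O(1)}\min\Big\{\log^5T\sum_{a:\Delta_a>0}\frac1{\Delta_a},\ \ \sqrt T\log^{5/2}T\Big\}.$$

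The classical lower bounds have order $\log T\sum_a1/\Delta_a$ for means bounded away from $\pm1$ (Lai & Robbins, 1985), and order $\sqrt{KT}$ in the worst case (Auer et al., 2002). Both are matched up to $\mathrm{poly}(K,\log T)$.

**Connection to Lattimore (2026b).** Theorem 4.3 improves the gap dependence from $1/\Delta^2$ to $1/\Delta$ and removes the need to know $\Delta$. Its dependence on $K$ and $\log T$ is worse, and our proof gives a large $C_0$. The earlier bound therefore remains smaller when the gaps are large and known.

### 4.4 SGD with a learning-rate schedule

For two arms, Theorem 4.3 gives $\Delta\cdot\mathbb E[\mathrm{Reg}_T]=O(\log^5T)$ for all gaps $\Delta$ at once. Baudry et al. (2025) showed that a constant learning rate for SGD must depend on the gap. The next theorem extends this conclusion to schedules, which may depend on $T$.

**Theorem 4.4 (SGD).** For every deterministic schedule $1\ge\eta_1\ge\dots\ge\eta_T\ge0$, there is a two-armed instance satisfying Assumption 4.1, with gap $\Delta\in(0,1]$, on which SGD has

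$$\mathbb E[\mathrm{Reg}_T]\ge\frac{c\,T^{1/4}}{\Delta\log^5T}.$$

The proof is in Appendix A.4.

### 4.5 Memory of the second-moment estimate

**Theorem 4.5 (Short memory).** Consider two arms with rewards in $\{-1,+1\}$ and means $r_1=-1/2$, $r_2=-1$. Run Adam with $\beta_1=0$ and $\beta_2=1-1/W$, where $1\le W\le T/4096$. Let $0\le\epsilon\le1/T$ and $0<\eta\le1/(36\log T)$. Then, with probability at least $1-2/T^2$,

$$\min_{t\le T}\pi_{t,2}\ge\frac1{350\,W\log T},\qquad\text{and hence}\qquad \mathrm{Reg}_T\ge\frac{T}{700\,W\log T}.$$

The proof is in Appendix A.5.

In this range of hyperparameters, polylogarithmic regret requires $W\ge T/\mathrm{polylog}\,T$. The memory condition in Assumption 4.2 is therefore sharp up to logarithmic factors. The case $W=1$, $\epsilon=0$ is SignSGD, which has nearly linear regret on this instance. With single samples, each coordinate must be normalized by its accumulated scale, and its current magnitude is not a substitute.

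## 5 Conclusion

We showed that softmax policy gradient with Adam adapts to unknown gaps in stochastic bandits, with regret optimal up to a polynomial in $K$ and $\log T$. The mechanism is insensitivity to gradient heterogeneity: every logit accumulates little noise, and every poor arm falls at a rate set by its own number of pulls. The analysis assumes a uniform initial policy and a known horizon. It uses binary rewards to give all arms the same second moment. The best exponent of $K$, and the behavior under unequal second moments without rounding, remain open.

## References

- S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, and P. Rebeschini. Does stochastic gradient really succeed for bandits? *NeurIPS*, 2025.
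- N. Cesa-Bianchi, C. Gentile, G. Lugosi, and G. Neu. Boltzmann exploration done right. *NeurIPS*, 2017.
- A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.
- J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535, 2026.
- D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- F. Kunstner, R. Yadav, A. Milligan, M. Schmidt, and A. Bietti. Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. *NeurIPS*, 2024.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026a.
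- T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv preprint, 2026b.
- J. Mei, B. Dai, C. Xiao, C. Szepesvári, and D. Schuurmans. Understanding the effect of stochasticity in policy optimization. *NeurIPS*, 2021.
- J. Mei, Z. Zhong, B. Dai, A. Agarwal, C. Szepesvári, and D. Schuurmans. Stochastic gradient succeeds for bandits. *ICML*, 2023.
- J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, and D. Schuurmans. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.
- S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- R. Sutton and A. Barto. *Reinforcement Learning: An Introduction*. MIT Press, second edition, 2018.
- A. Tomihari and I. Sato. Gradient heterogeneity complements Hessian heterogeneity in Transformer optimization. *TMLR*, 2026. arXiv:2502.00213.
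- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

## A Proof

### A.1 Proof intuition

Because each coordinate is normalized by its own scale, every logit stays within a small distance $\rho$ of its accumulated drift for the entire run (Lemma A.1). If $\rho$ were zero, no arm could gain on the optimal arm (Lemma A.2). A suboptimal arm would then fall behind by about $\eta\Delta_a\sqrt{N_{t,a}}$ (Lemma A.3), which gives the regret bound.

The difficulty is that an arm that leads by chance also has a larger drift. The error $\rho$ can grow exponentially in the rise of the optimal logit, and this rise eventually reaches order $\log T$. However, amplification stops once every other arm has fallen behind by a constant. The central step, Lemma A.4, shows that the optimal logit rises by only $O(\log K)$ before that happens. The error therefore stays below $\rho K^{O(1)}$.

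### A.2 Technical lemmas

We work under the hypotheses of Theorem 4.3 with $C_0\ge2$. Then $L\ge1$, $\eta\le1/4$, and $\eta\sqrt L\le1$. Also, $\Delta_a$ and $R_t$ lie in $[0,2]$.

For $t\le T$, let $\omega_t=\beta_2^{1-t}\in[1,e]$ and $\kappa_t=(t^{-1}\sum_{s\le t}\omega_s)^{1/2}\in[1,2]$. Both sequences are nondecreasing. Define

$$S_{t,a}=\sum_{s\le t}\omega_s(g_{s,a}^2+\epsilon),\qquad 
\bar S_{t,a}=L+\sum_{s\le t}\omega_s(q_{s,a}+\epsilon),\qquad
\lambda_{t,a}=\frac{\eta\kappa_t\pi_{t,a}}{\sqrt{\bar S_{t,a}}}.$$

The Adam step in coordinate $a$ equals $\eta\kappa_t\widehat m_{t,a}/\sqrt{S_{t,a}}$. The quantity $\bar S_{t,a}$ is determined by the first $t-1$ rounds, and

$$L+\sum_{s\le t}q_{s,a}\le\bar S_{t,a}\le4(L+N_{t,a}),\qquad K^{-2}\le S_{t,a}\le e(T+1).\tag{2}$$

The lower bound on $S_{t,a}$ follows from $|g_{1,a}|\ge1/K$.

**Lemma A.1 (Noise).** There is an absolute constant $C_1$ such that, with probability at least $1-\delta$, for all $a$ and $t\le T$,

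$$\Big|\theta_{t,a}-\sum_{s<t}\lambda_{s,a}(R_s-\Delta_a)\Big|\le\rho:=\frac{C_1KL^{3/2}\eta}{1-\beta_1}.$$

*Proof.* We omit the index $a$.

*Concentration.* We use the inequality of Freedman (1975). For martingale differences with $|\xi_s|\le b$ and $V_t=\sum_{s\le t}\mathbb E_s[\xi_s^2]$, it states that

$$\mathbb P\Big(\exists t:\ \sum_{s\le t}\xi_s\ge y,\ V_t\le v\Big)\le\exp\Big(-\frac{y^2}{2v+2by/3}\Big).$$

Apply it with $b=4$ to the three sequences

$$\omega_s(g_s^2-q_s),\qquad |g_s|-2q_s,\qquad \kappa_s(g_s-\mathbb E_s g_s)/\sqrt{\bar S_s}.$$

Take a union bound over the arms, the sequences, both signs, and $v\in\{1,\dots,16T\}$. With probability at least $1-\delta$, all partial sums are at most $C(\sqrt{V_tL}+L)$ in absolute value.

By (1) and (2), the first two sequences have $V_t\le C\bar S_t$. The third has $V_t\le4\sum_{s\le t} q_s/\bar S_s\le4\log(1+T)$. Let $G_t=1+\sum_{s\le t}|g_s|$. Since $\bar S_t\ge L$, there is an absolute constant $C'$ such that, for all $t\le T$,

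$$|S_t-\bar S_t|\le C'\sqrt{L\bar S_t},\qquad G_t\le C'\bar S_t,\qquad \Big|\sum_{s\le t}\frac{\kappa_s(g_s-\mathbb E_sg_s)}{\sqrt{\bar S_s}}\Big|\le C'L.\tag{3}$$

*Removing momentum.* Let $h_s=\kappa_s/\sqrt{S_s}$, $m_0=0$, and $m_s=\beta_1m_{s-1}+(1-\beta_1)g_s$. Then $|m_s|\le|\widehat m_s|\le\sqrt{S_s}$, and

$$\widehat m_s-g_s=\beta_1^s\widehat m_s-\frac{\beta_1}{1-\beta_1}(m_s-m_{s-1}).$$

The first term satisfies $\sum_sh_s\beta_1^s|\widehat m_s|\le2/(1-\beta_1)$. For the second, summation by parts gives

$$\sum_{s\le t}h_s(m_s-m_{s-1})=h_tm_t+\sum_{s<t}(h_s-h_{s+1})m_s.$$

Here $|h_tm_t|\le2$, and

$$|(h_s-h_{s+1})m_s|\le\big|\kappa_s-\kappa_{s+1}\sqrt{S_s/S_{s+1}}\big|\le(\kappa_{s+1}-\kappa_s)+\log\frac{S_{s+1}}{S_s}.$$

These bounds telescope. By (2),

$$\Big|\sum_{s\le t}h_s(\widehat m_s-g_s)\Big|\le\frac{CL}{1-\beta_1}.\tag{4}$$

*Replacing the normalizer.* The rounds with $\bar S_s<4C'^2L$ form an initial segment. On this segment, $\sum|g_s|\le CL$ by (3), and $|S_s^{-1/2}-\bar S_s^{-1/2}|\le K$ by (2). In later rounds, (3) gives $S_s\ge\bar S_s/2$, so

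$$|S_s^{-1/2}-\bar S_s^{-1/2}|\le\frac{|S_s-\bar S_s|}{\sqrt{S_s}\,\bar S_s}\le\frac{C\sqrt L}{\bar S_s}\le\frac{C\sqrt L}{G_s}.$$

Since $\sum_s|g_s|/G_s\le\log(1+T)$, we obtain

$$\sum_{s\le T}\kappa_s|g_s|\,|S_s^{-1/2}-\bar S_s^{-1/2}|\le C(KL+L^{3/2}).\tag{5}$$

Finally, $\theta_t=\eta\sum_{s<t}h_s\widehat m_s$, and $\eta\kappa_s\mathbb E_sg_s/\sqrt{\bar S_s}=\lambda_{s,a}(R_s-\Delta_a)$ by (1). Adding (4), (5), and the last bound in (3) proves the lemma. ∎

The rest of the argument is deterministic on the event of Lemma A.1. We take $C_0$ large enough that $\rho\le1/16$.

We split the drift of $\theta_{t,1}-\theta_{t,a}$ into two nondecreasing parts. Set $Y_{1,a}=D_{1,a}=0$ and

$$
\begin{aligned}
Y_{t+1,a}&=Y_{t,a}+\lambda_{t,a}\Delta_a+(\lambda_{t,1}-\lambda_{t,a})^+R_t,\\
D_{t+1,a}&=D_{t,a}+(\lambda_{t,a}-\lambda_{t,1})^+R_t.
\end{aligned}
$$

Define

$$x_{t,a}=e^{-Y_{t,a}},\qquad w_t=2\rho+\max_aD_{t,a},\qquad u_t=\lambda_{t,1}R_t.$$

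Then $x_{t,a}\in(0,1]$ is nonincreasing in $t$, and $x_{t,1}=1$. The error $w_t$ is nondecreasing, and $0\le u_t\le4\eta\le1$.

The increment of $Y_{t,a}-D_{t,a}$ is $\lambda_{t,1}R_t-\lambda_{t,a}(R_t-\Delta_a)$. Lemma A.1 therefore gives $|\theta_{t,1}-\theta_{t,a}-Y_{t,a}|\le w_t$, that is,

$$e^{-w_t}x_{t,a}\le\frac{\pi_{t,a}}{\pi_{t,1}}\le e^{w_t}x_{t,a}.\tag{6}$$

**Lemma A.2 (Comparison of speeds).** For all $a$ and $t\le T$, we have $\lambda_{t,a}\le e^{2w_t}\sqrt{x_{t,a}}\,\lambda_{t,1}$.

*Proof.* The case $a=1$ is immediate. Let $a\ne1$ and $s\le t$. By (6) and monotonicity,

$$\pi_{s,a}\ge e^{-w_t}x_{t,a}\pi_{s,1},\qquad \pi_{s,1}\ge e^{-w_t}\pi_{s,a}.$$

Adding the probabilities of the remaining arms to the second inequality gives $1-\pi_{s,a}\ge e^{-w_t}(1-\pi_{s,1})$. Hence $q_{s,a}\ge e^{-2w_t}x_{t,a}q_{s,1}$. As $e^{-2w_t}x_{t,a}\le1$, it follows that $\bar S_{t,a}\ge e^{-2w_t}x_{t,a}\bar S_{t,1}$. Therefore,

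$$\frac{\lambda_{t,a}}{\lambda_{t,1}}=\frac{\pi_{t,a}}{\pi_{t,1}}\sqrt{\frac{\bar S_{t,1}}{\bar S_{t,a}}}\le e^{w_t}x_{t,a}\cdot\frac{e^{w_t}}{\sqrt{x_{t,a}}}.\qquad∎$$

Let $T_0$ be the largest $t\le T$ with $w_t\le1/8$. It exists because $w_1=2\rho$. Call arm $a$ *close* in round $t$ if $x_{t,a}>1/4$, and *far* otherwise.

For $t\le T_0$, Lemma A.2 gives $\lambda_{t,a}\le\frac23\lambda_{t,1}$ for every far arm. We also have $e^{2w_t}-1\le3w_t$. Thus, for $t\le T_0$,

$$
\begin{aligned}
&a\text{ far:}&&D_{t+1,a}=D_{t,a},\qquad Y_{t+1,a}\ge Y_{t,a}+u_t/3,\\
&a\text{ close:}&&D_{t+1,a}\le D_{t,a}+3w_tu_t.
\end{aligned}\tag{7}
$$

Let $J$ be the set of rounds $t\le T_0$ in which some arm other than arm $1$ is close. By monotonicity, $J$ is an initial segment.

**Lemma A.3 (Elimination).** For all $a$ and $t\le T_0$,

$$\pi_{t,a}\le4\,\pi_{t,1}\exp\big(-\tfrac12\eta\Delta_a\sqrt{N_{t,a}}\big).$$

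*Proof.* Write $N=N_{t-1,a}$, with $N_{0,a}=0$. By (2),

$$\sum_{s<t}\lambda_{s,a}\ge\frac{\eta N}{2\sqrt{L+N}}\ge\frac\eta2\big(\sqrt{L+N}-\sqrt L\big)\ge\frac\eta2\big(\sqrt{N_{t,a}}-\sqrt L\big).$$

Since $\Delta_a\le2$ and $\eta\sqrt L\le1$, we get $Y_{t,a}\ge\frac12\eta\Delta_a\sqrt{N_{t,a}}-1$. Now apply (6) and $e^{9/8}\le4$. ∎

**Lemma A.4 (Rise of the optimal logit).** There is an absolute constant $C_2$ such that $\sum_{t\in J}u_t\le C_2\log K$.

*Proof.* By (6), every close arm in a round $t\le T_0$ has $\pi_{t,a}\ge\pi_{t,1}/5$. For $t\in J$, this implies $\pi_{t,1}\le5/6$ and $q_{t,1}\ge\pi_{t,1}/6$. Since $J$ is an initial segment, $\bar S_{t,1}\ge N_{t,1}/6$ for $t\in J$.

Let $k_t$ be the number of close arms, including arm $1$. Then $\pi_{t,1}\le5/k_t$. Consequently, for $t\in J$,

$$u_t=\frac{\eta\kappa_t\pi_{t,1}}{\sqrt{\bar S_{t,1}}}\sum_a\pi_{t,a}\Delta_a\le\frac{25}{k_t}\sum_af_{t,a},\qquad\text{where } f_{t,a}=\frac{\eta\Delta_a\pi_{t,a}}{\sqrt{N_{t,1}}}.\tag{8}$$

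*Step 1: the remaining contribution of one arm.* We show that, for every $t_0\in J$ and every $a$,

$$\sum_{t\in J,\ t\ge t_0}f_{t,a}\le C\,x_{t_0,a}^{1/3}.\tag{9}$$

We may assume $\alpha:=\eta\Delta_a>0$. Put $n_t=\alpha^2N_{t,a}$, $H_t=\alpha\sqrt{N_{t,1}}$, and $x=x_{t_0,a}$. Then $f_{t,a}=\alpha^2\pi_{t,a}/H_t$. By Lemma A.3, for $t\le T_0$,

$$n_t^4-n_{t-1}^4\le4n_t^3\alpha^2\pi_{t,a}\le16\,n_t^3e^{-\sqrt{n_t}/2}\,\alpha^2\pi_{t,1}\le C\alpha^2\pi_{t,1}.$$

Summing gives $n_t^4\le CH_t^2$, so $n_t\le C\sqrt{H_t}$.

Fix $H=2^j$ with $j\in\mathbb Z$, and consider the rounds $t\in J$ with $t\ge t_0$ and $H/2<H_t\le H$. Over these rounds, the sum of $\alpha^2\pi_{t,a}$ is at most $C\sqrt H$, by the bound on $n_t$. It is also at most $2xH^2$, because $\pi_{t,a}\le2x\pi_{t,1}$ by (6). These rounds therefore contribute at most $C\min\{xH,H^{-1/2}\}$ to (9).

Use the first term of the minimum for $H\le x^{-2/3}$ and the second term otherwise. Both geometric series sum to at most $Cx^{1/3}$, which proves (9).

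*Step 2: a potential function.* The potential $\Psi_t=\sum_ax_{t,a}^{1/3}$ is nonincreasing and lies in $[1,K]$. For $\psi\in\{K,K/2,K/4,\dots\}$ with $\psi\ge1$, let

$$J_\psi=\{t\in J:\ \psi/2<\Psi_t\le\psi\}.$$

These sets partition $J$ into at most $1+\log_2K$ intervals. It suffices to bound the sum of $u_t$ over each nonempty $J_\psi$ by a constant. Let $t_0$ be its first round.

By (8) and (9), the rounds with $k_t\ge\psi/4$ contribute at most

$$\frac{100}{\psi}\sum_aC\,x_{t_0,a}^{1/3}=\frac{100\,C\,\Psi_{t_0}}{\psi}\le100\,C.$$

In a round with $k_t<\psi/4$, the far arms account for at least $\Psi_t-k_t\ge\psi/4$ of the potential. By (7) and $u_t\le1$,

$$\Psi_t-\Psi_{t+1}\ge\frac\psi4\big(1-e^{-u_t/9}\big)\ge\frac{\psi u_t}{40}.$$

The potential decreases by at most $\psi$ over $J_\psi$. These rounds therefore contribute at most $40$. ∎

### A.3 Proof of Theorem 4.3

*The error stays small.* By (7), we have $w_{t+1}\le(1+3u_t)w_t$ for $t\in J$, and $w_{t+1}=w_t$ for the other $t\le T_0$. Lemma A.4 gives

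$$w_{T_0+1}\le2\rho\,K^{3C_2}\le2C_1K^{1+3C_2-C_0}.$$

The constants $C_1$ and $C_2$ do not depend on $C_0$. Since $K\ge2$, we can fix $C_0$ so that the right-hand side is at most $1/8$. The maximality of $T_0$ then forces $T_0=T$.

*Number of pulls.* Let $\Delta_a>0$ and $M=4\log^2T/(\eta\Delta_a)^2$. The rounds with $N_{t,a}\le M$ contribute at most $M$ to $N_{T,a}$. In every other round, Lemma A.3 gives $\pi_{t,a}\le4/T$. Since $\eta\Delta_a\le1/2$ and $\log T\ge1$,

$$N_{T,a}\le M+4\le\frac{5\log^2T}{\eta^2\Delta_a^2}.$$

*Regret.* Multiplying by $\Delta_a$ and summing over the suboptimal arms gives the first regret bound. The same estimate shows that $\Delta_aN_{T,a}\le\eta^{-1}\sqrt{5N_{T,a}}\,\log T$. The second regret bound follows from $\sum_a\sqrt{N_{T,a}}\le\sqrt{KT}$.

*Last iterate.* By (6), $\pi_{s,1}\ge e^{-1/8}/K$ for all $s\le T$. For $s\le t$, another use of (6) gives

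$$\pi_{t,a}\le e^{1/8}x_{t,a}\le e^{1/8}x_{s,a}\le e^{1/4}\frac{\pi_{s,a}}{\pi_{s,1}}\le2K\pi_{s,a}.$$

Averaging over $s\le t$ yields $\pi_{t,a}\le2KN_{T,a}/t$, which completes the proof. ∎

### A.4 Proof of Theorem 4.4

Take $r_1=\Delta/2$ and $r_2=-\Delta/2$, with $\Delta\in(0,1]$ to be chosen. Let $z_t=\theta_{t,1}-\theta_{t,2}$, $q_t=\pi_{t,1}\pi_{t,2}$, and $\Gamma=\sum_{t\le T}\eta_t$. The increment $d_t=z_{t+1}-z_t=2\eta_tg_{t,1}$ satisfies

$$|d_t|\le2,\qquad\mathbb E_t[d_t]=2\eta_t\Delta q_t,\qquad\mathbb E_t[d_t^2]=4\eta_t^2q_t.$$

Since $e^y\le1+y+2y^2$ for $|y|\le2$, we have $\mathbb E_t[e^{\pm d_t}]\le1+10\eta_tq_t$. Together with $q_t\le e^{-|z_t|}$, this gives

$$\mathbb E[e^{\pm z_t}]\le1+10\Gamma\le11T\qquad(t\le T+1).\tag{10}$$

*Case $\Gamma\le T^{3/4}$.* Choose $\Delta=1$. By Jensen's inequality and (10),

$$\mathbb E[\pi_{t,2}]=\mathbb E\Big[\frac1{1+e^{z_t}}\Big]\ge\frac1{2+10\Gamma}.$$

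Hence $\mathbb E[\mathrm{Reg}_T]\ge T^{1/4}/12$.

*Case $\Gamma>T^{3/4}$.* Let $\ell=\log(22T)$, $t_1=\lceil\Gamma/2\rceil$, and $h=\Gamma/(2T)$. Choose $\Delta=h/(4\ell^2)$. Since $\Gamma\le(t_1-1)+T\eta_{t_1}$, we have $\eta_t\ge h$ for all $t\le t_1$.

Using (10) and $\max\{y,y^2\}\le e^y$ for $y\ge0$, we obtain

$$\mathbb E[(-z_t-\ell)^+]\le\tfrac12,\qquad\mathbb E[z_t^2]\le2\ell^2+2\,\mathbb E[e^{|z_t|-\ell}]\le3\ell^2.\tag{11}$$

The inequality $q_t\le e^{-|z_t|}$ also implies $z_tq_t\ge-\ell q_t-e^{-\ell}$. For $t\le t_1$, we have $\Delta\ell\le\eta_t/2$, and therefore

$$\mathbb E_t[z_{t+1}^2]-z_t^2=4\eta_t^2q_t+4\eta_t\Delta z_tq_t\ge2\eta_t^2q_t-4e^{-\ell}.$$

Summing and using (11) gives $\mathbb E\sum_{t\le t_1}\eta_t^2q_t\le2\ell^2$. Hence, for $t\le t_1$,

$$\mathbb E[z_t]=2\Delta\,\mathbb E\sum_{s<t}\eta_sq_s\le\frac{4\Delta\ell^2}{h}=1.$$

Pointwise, $z_t\ge2-(\ell+2)\mathbf 1\{z_t\le2\}-(-z_t-\ell)^+$. Taking expectations yields $\mathbb P(z_t\le2)\ge1/(2\ell+4)$, so $\mathbb E[\pi_{t,2}]\ge c/\ell$ for $t\le t_1$. We conclude that

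$$\Delta\cdot\mathbb E[\mathrm{Reg}_T]\ge\frac{c\,\Delta^2t_1}{\ell}\ge\frac{c\,\Gamma^3}{T^2\ell^5}\ge\frac{c\,T^{1/4}}{\log^5T}.\qquad∎$$

### A.5 Proof of Theorem 4.5

Let $\ell=\log T$, $\eta_t=\eta/\sqrt t$, $p_t=\pi_{t,2}$, and $z_t=\theta_{t,2}-\theta_{t,1}$. In this proof, a *pull* is a round with $I_t=2$.

The two gradient coordinates are opposite, so they share the same $\widehat v_t$, and

$$z_{t+1}-z_t=\frac{2\eta_tg_{t,2}}{\sqrt{\widehat v_t+\epsilon}}.$$

Since $\widehat v_t\ge g_{t,2}^2/\min\{t,W\}$,

$$|z_{t+1}-z_t|\le\min\{2\eta,\ 2\eta_t\sqrt W\}.\tag{12}$$

If $I_t=1$, the increment is $-X_tB_t$, where $B_t=2\eta_tp_t/\sqrt{\widehat v_t+\epsilon}$ does not depend on $X_t$. Set $B_t=0$ in pulls.

*Concentration.* Given the past and $I_t=1$, the sign $-X_t$ has mean $1/2$. Let $b_t=B_t/(2\eta)\in[0,1]$. By Hoeffding's lemma, given the past and $I_t$, the expectation of $\exp(-\frac12b_t(-X_t-\frac14))$ is at most $\exp(-b_t/8+b_t^2/8)\le1$. We also have $\mathbb E_t\exp(\mathbf 1\{I_t=2\}-2p_t)\le1$.

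Apply Markov's inequality at level $T^4$ to the products of these factors, and take a union bound over intervals. With probability at least $1-2/T^2$, every interval $\mathcal I\subseteq\{1,\dots,T\}$ satisfies

$$\sum_{t\in\mathcal I}(-X_tB_t)\ge\frac14\sum_{t\in\mathcal I}B_t-16\eta\ell,\qquad
\#\{\text{pulls in }\mathcal I\}\le2\sum_{t\in\mathcal I}p_t+4\ell.\tag{13}$$

We work on this event.

*Quiet rounds.* Let $n=\lceil W\ell\rceil$, and call round $t$ *quiet* if $(t-n,t]$ contains no pull. For a quiet round $t$ and a round $s$ in this window, (13) gives $z_s\le z_t+1$, so $|g_{s,2}|=p_s\le e\,p_t$. All earlier rounds have total weight at most $\beta_2^n\le1/T$ in $\widehat v_t$. Thus $\widehat v_t+\epsilon\le e^2p_t^2+2/T$.

Let $p_*=1/(128W\ell)$. If $t$ is quiet and $p_t\le p_*$, then $W\le T/4096$ gives $\widehat v_t+\epsilon\le1/(1024W)$. Hence

$$B_t\ge64\,\eta_t\sqrt W\,p_t.\tag{14}$$

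*A barrier at $p_*$.* Suppose that $p_t\le p_*$. Let $s$ be the first round of the current run with $p_s,\dots,p_t\le p_*$. Since $p_1=1/2$, we have $s\ge2$ and $p_{s-1}>p_*$.

Let $k=\lceil8\ell\rceil$. Split $[s,t)$ into consecutive groups, each ending at its $k$-th pull, followed by a final group with fewer than $k$ pulls.

Consider a complete group ending in round $j$. By (13), the sum of the probabilities $p_i$ over the group is at least $k/4$. The group has at most $(k+1)n\le4kW\ell$ rounds that are not quiet, and these contribute at most $4kW\ell p_*\le k/8$ to the sum. By (14),

$$\frac14\sum_{i\in\text{group}}B_i\ge\frac14\cdot64\,\eta_j\sqrt W\cdot\frac k8=2k\eta_j\sqrt W.$$

By (12), this is at least the total decrease of $z$ caused by the pulls of the next group. Only the pulls of the first group remain uncompensated, and they cost at most $2\eta k\le18\eta\ell$.

Apply (13) to $[s,t)$ and (12) to round $s-1$. This gives

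$$z_t\ge z_{s-1}-2\eta-18\eta\ell-16\eta\ell\ge z_{s-1}-1.$$

Therefore $p_t\ge p_{s-1}/e\ge p_*/e\ge1/(350W\ell)$. The regret bound follows because $\Delta_2=1/2$. ∎
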